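\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\lsdeg}{\deg^{(2)}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Smoothed query complexities of functions of matrices\\ under diagonal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

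\begin{abstract}
Let $B$ be a sparse Hermitian matrix, $V$ a diagonal matrix of independent, identically distributed noise, and $f$ a bounded continuous function. We study the query complexity of estimating $\bra{i}f(B+V)\ket{j}$ with small mean error. For $V=0$, Montanaro and Shao proved a classical lower bound exponential in the approximate degree of $f$. We show that an exponential lower bound survives noise of constant size, and that Cauchy noise destroys it.

Let $d$ and $d'$ be the degrees needed to approximate $f$ within $2\eps$ in $L^2[-\frac12,\frac12]$ and within $\eps$ in $L^2[-1,1]$. Let $\tau$ be a suitable fixed power of $\eps/\log(2d'/d)$, and assume that $d$ exceeds a constant times $\log(1/\tau)$. For every noise distribution bounded by a small absolute constant, mean error $\tau$ on $9$-sparse matrices requires $2^{\Omega(d)}$ classical and $\Omega(d)$ quantum queries. For $f(x)=\sin(tx)$ this separates $\Theta(t)$ quantum from $2^{\Theta(t)}$ classical queries at constant sparsity, accuracy and noise. Under Cauchy noise of scale $\sigma\le1$, in contrast, a classical algorithm with separate access to $B$ and $V$ achieves any mean error $\tau\le\frac12$ with $(L/\tau)^{O(\sigma^{-1}\log s)}$ queries, for every bounded $L$-Lipschitz $f$ and every $s$-sparse $B$ of norm at most one. The lower bound uses welded trees with an expander in each layer, and a conservation law that rules out Anderson localisation on them.
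\end{abstract}

\section{Introduction}

Many quantum algorithms amount to estimating an entry of $f(A)$ for a sparse Hermitian matrix $A$, and quantum singular value transformation does this at a cost polynomial in the approximate degree of $f$ \cite{GSLW}. Montanaro and Shao \cite[Theorems 1.5 and 1.8]{MS} proved that, for every continuous $f$, quantum algorithms need a number of queries at least linear in the approximate degree, while classical algorithms need a number exponential in it. So every function of large approximate degree gives an exponential quantum speedup.

Their hard matrices are finely tuned. The weights solve an inverse eigenvalue problem, and the proof relies on an exactly invariant subspace of small dimension. Other exponential speedups for sparse matrices, such as the welded trees \cite{CCDFGS}, also rely on such a subspace. Several works have found that static noise destroys the welded-tree speedup \cite{KLMW,MAL,BLH}. On the other hand, disordered materials have been proposed as an application of quantum algorithms for matrix functions \cite{CC}, and there the noise is part of the input.

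In this work we ask how far the lower bounds of \cite{MS} extend from worst-case inputs to smoothed inputs in the sense of Spielman and Teng \cite{ST}. An adversary chooses a sparse matrix, and then every diagonal entry is perturbed independently, as in the Anderson model. We are interested in noise whose size does not decrease with the degree or the dimension. We begin with the definitions.

\begin{defn}[Least-squares degree]
For an interval $I$ and $\eps>0$, let $\lsdeg_\eps(f;I)$ be the smallest degree of a polynomial $p$ with $\int_I|f-p|^2\,dx\le\eps^2$.
\end{defn}

\begin{defn}[Oracles for noisy sparse matrices]\label{def:oracles}
Let $B$ be an $N\times N$ Hermitian matrix with at most $s$ nonzero entries per row, where $s\geq2$. Let $V=\mathrm{diag}(v_1,\ldots,v_N)$, where the $v_k$ are independent with distribution $\nu$. As in \cite{MS}, one oracle returns the position of a specified nonzero entry in a row of $B$, and another returns the exact value of an entry of $B$. A third oracle returns $v_k$. Quantum algorithms may use these oracles and their inverses in superposition.
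\end{defn}

These oracles simulate sparse access to $A=B+V$, so our lower bounds also hold when only $A$ can be queried. If $B$ has zero diagonal, the two kinds of access are equivalent.

\begin{prob}\label{prob}
Fix $f$, $s$, $\nu$ and $\tau>0$. How many queries are needed to output a number $y$ with
\[
\E\,\big|y-\bra{i}f(B+V)\ket{j}\big|\le\tau
\]
for every dimension $N$, every admissible $s$-sparse $B$ and all indices $i,j$? The expectation is over $V$ and the algorithm. If $\nu$ is supported in $[-\sigma,\sigma]$, admissible means $\|B\|\le1-\sigma$, so that $\|A\|\le1$. For Cauchy noise it means $\|B\|\le1$.
\end{prob}

We call $\tau$ the \emph{mean error}. Suppose that $|f|\le1$ and that an algorithm is accurate to $\tau/2$ with probability $2/3$ on every input, using $q$ queries on average over the noise. Taking medians and aborting long runs gives mean error $\tau$ with $O(q\tau^{-1}\log(1/\tau))$ queries. So lower bounds for Problem \ref{prob} also bound the usual smoothed cost. Our main result is the following. Logarithms are to base $2$.

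\begin{thm}[Lower bounds under bounded noise]\label{thm:lower}
There are absolute constants $\sigma_0,c,C_1,C_2>0$ with the following property. Let $\nu$ be any distribution on $[-\sigma_0,\sigma_0]$, let $f:[-1,1]\to[-1,1]$ be continuous, and let $\eps\in(0,\frac12]$. Put
\[
d=\lsdeg_{2\eps}\big(f;[-\tfrac12,\tfrac12]\big),\qquad d'=\lsdeg_{\eps}\big(f;[-1,1]\big),\qquad \rho=\frac{\eps}{\log(2d'/d)},
\]
and assume that $d\geq1$ and $d\ge C_2\log(1/\rho)$. Then Problem \ref{prob} with $s=9$ and $\tau=\rho^{C_1}$ requires at least $2^{cd}$ classical queries and at least $cd$ quantum queries. The hard matrices are real and satisfy $\|B\|,\|B+V\|\le0.8$.
\end{thm}

The noise level $\sigma_0$ depends on neither $f$ nor $\eps$. It can therefore be far larger than the accuracy, and far larger than the scale $1/d$ on which $f$ varies.

\begin{cor}\label{cor:sin}
There is an absolute constant $\tau>0$ such that, for $s=9$, every $\nu$ on $[-\sigma_0,\sigma_0]$ and all large $t$, Problem \ref{prob} for $f(x)=\sin(tx)$ has quantum query complexity $\Theta(t)$ and classical query complexity $2^{\Theta(t)}$. The same lower bounds hold for the Chebyshev polynomial of degree $t$.
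\end{cor}

The change from uniform to least-squares approximation is necessary. This follows from spectral averaging, the standard tool behind Wegner's estimate \cite{Weg,SW}.

\begin{prop}[Upper bound under bounded noise]\label{prop:upper}
Let $f:[-1,1]\to[-1,1]$ be continuous. Suppose that $\nu$ is supported in $[-\sigma,\sigma]$, $\sigma<1$, and has density at most $M$. Then mean error $\sqrt M\,\eps$ is achieved with $O(s^{d'+1})$ classical queries, where $d'=\lsdeg_\eps(f;[-1,1])$.
\end{prop}

For example, the spike $\max(0,1-k|x|)$ has uniform approximate degree $\Omega(k)$, so it is exponentially hard in the worst case. Under uniform noise of any fixed width, it becomes trivial at any fixed mean error once $k$ is large.

Our second main result shows that Theorem \ref{thm:lower} cannot be extended to all noise distributions.

\begin{thm}[Classical algorithm under Cauchy noise]\label{thm:cauchy}
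Let $\nu$ have density $\sigma/(\pi(v^2+\sigma^2))$ with $0<\sigma\le1$. Let $f:\R\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $\tau\in(0,\frac12]$. With the oracles of Definition \ref{def:oracles}, Problem \ref{prob} can be solved with
\[
(L/\tau)^{O(\sigma^{-1}\log s)}
\]
classical queries.
\end{thm}

For fixed $s$ and $\sigma$ this is polynomial in $L/\tau$, whatever matrix the adversary chooses. The factor $1/\sigma$ in the exponent is needed, see Remark \ref{rem:sigma}. Table \ref{table} compares the three settings.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Noise & Quantum queries & Classical queries & Reference\\ \hline
None & $\Theta(t)$ & $2^{\Theta(t)}$ & \cite{MS}\\ \hline
Bounded by $\sigma_0$ & $\Theta(t)$ & $2^{\Theta(t)}$ & Corollary \ref{cor:sin}\\ \hline
Cauchy of scale $\sigma$ & $t^{O(1/\sigma)}$ & $t^{O(1/\sigma)}$ & Theorem \ref{thm:cauchy}\\ \hline
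\end{tabular}
\caption{Estimating an entry of $\sin(tA)$ for $s=9$ and a small constant mean error.}
\label{table}
\end{table}

\subsection{Main result on layered graphs}

Independent noise of constant size on the diagonal of a long tridiagonal matrix localises its eigenvectors. Theorem \ref{thm:lower} rests on a sparse realisation of a tridiagonal matrix for which this does not happen. In Section \ref{sec:graph} we define a random $9$-sparse matrix $H_0$ on a graph with $\ell$ layers. It has two more integer parameters, a depth $r$ and the size $n_0$ of the first layer. It acts as a tridiagonal matrix on the span of the uniform unit vectors $u_0,\ldots,u_{\ell-1}$ of the layers.

\begin{thm}\label{thm:spread}
There are absolute constants $\beta,\sigma_0,C>0$ such that the following holds whenever $4r\le\ell\le r^2$, $n_0\ge C$ and $\nu$ is supported in $[-\sigma_0,\sigma_0]$. With probability at least $1/2$, the matrix $H=H_0+V$ has exactly $\ell$ eigenvalues in $[-4\beta,4\beta]$, and the spectral measure $\mu$ of $u_0$ satisfies
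\[
\mu([-1.5\beta,1.5\beta])\ge\tfrac12,\qquad \mu(I)\le C/\ell
\]
for every interval $I\subseteq[-1.8\beta,1.8\beta]$ of length at most $1/\ell$.
\end{thm}

Thus $u_0$ is spread over a constant fraction of these $\ell$ eigenvectors, however large $\ell$ is.

\subsection{Summary of the key ideas}

We start from welded trees \cite{CCDFGS}, attach a long tail of constant width, and place an expander inside every layer. Gily\'en, Hastings and Vazirani \cite{GHV} used expanders inside the layers of such a graph to create a spectral gap. Here the gap separates the vectors $u_x$ from the rest of the spectrum, and bounded noise cannot close it. So an isolated band of $\ell$ eigenvalues remains.

The noise still changes the effective $\ell\times\ell$ matrix of this band by a constant amount in every row, and makes it dense. An arbitrary change of that size could cause localisation. However, the layers are exponentially large and locally look alike, so the change concentrates and is almost constant along each diagonal. A discrete conservation of energy then shows that approximate eigenvectors are flat. This proves Theorem \ref{thm:spread}.

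Next we must adapt the matrix to $f$. We cannot prescribe the eigenvalues as \cite{MS} does, since we have no formula for the effective matrix. Instead we select a component $F$ of $f$ with frequencies of order $\ell$. We then move each eigenvalue by $O(1/\ell)$ in the direction in which $F$ increases. Because $u_0$ is spread over $\Omega(\ell)$ eigenvectors, most of the gain can be obtained by changing only the tail. This dimension count is in the spirit of Guarneri's transport bound \cite{Gua}. We realise the change by a $2$-sparse matrix $W$. Replacing $W$ by $-W$ changes an entry of $f(A)$ near the first layer, but a classical algorithm cannot reach the tail to see the sign.

For Theorem \ref{thm:cauchy}, we use Lloyd's observation \cite{Llo} that averaging a resolvent over a Cauchy variable replaces that variable by $-\ii\sigma$. The averaged sites absorb, so conditional expectations of the resolvent can be computed locally. As in the simulation strategy of Aaronson and Ambainis \cite{AA}, we keep querying influential variables until the conditional variance is small. The two inequalities that make this work follow from the resolvent identity.

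\subsection{Related results}

Keating, Linden, Matthews and Winter \cite{KLMW} studied glued trees with noise that is constant on each column, and found that localisation stops the quantum walk. They expected independent noise on the vertices to suppress it further. In their model the choice between Cauchy and bounded noise makes no qualitative difference. Independent noise on the vertices of trees was studied numerically in \cite{JKS}. Muthukrishnan, Albash and Lidar \cite{MAL} found numerically that short-range noise in the column space removes the exponential speedup of quantum annealing on welded trees. These works concern particular algorithms on particular graphs. Theorem \ref{thm:cauchy} applies to all sparse matrices, and Theorem \ref{thm:lower} shows that the choice of distribution matters in Problem \ref{prob}.

The closest positive result is due to Balasubramanian, Li and Harrow \cite{BLH}. They proved superpolynomial and exponential speedups on random hierarchical graphs whose effective Hamiltonians have off-diagonal disorder. For diagonal disorder, which in their model acts on whole supervertices, they showed that the walk fails in one dimension. They obtained an exponential speedup in dimension at least three assuming a delocalisation conjecture. Theorem \ref{thm:lower} is unconditional, has independent noise on every vertex, and treats general $f$.

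Smoothed quantum query complexity has recently been studied by Arunachalam, Chen and Gilani \cite{ACG}. Ding, King and Schuster \cite{DKS} gave classical algorithms for sparse random Pauli Hamiltonians. There the whole matrix is random, whereas our $B$ is adversarial. Bansal, Sinha and de Wolf \cite{BSW} carried out the strategy of \cite{AA} for completely bounded block-multilinear forms.

\subsection{Outline of the paper}

Section \ref{sec:prelim} collects standard tools. Section \ref{sec:graph} constructs the layered graph and proves Theorem \ref{thm:spread}. Section \ref{sec:lower} proves Theorem \ref{thm:lower} and Corollary \ref{cor:sin}. Section \ref{sec:alg} proves Proposition \ref{prop:upper} and Theorem \ref{thm:cauchy}, and can be read independently.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on $\sigma_0$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. For a $2\pi$-periodic function, $\|F\|_2^2$ is the mean of $|F|^2$ over a period.

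\subsection{Cutoff polynomials and expanders}

\begin{lem}\label{lem:cutoff}
Fix $0<a<b<1$. For $\kappa\in(0,\frac14)$ there is a polynomial $p:[-1,1]\to[0,1]$ of degree $O(\log\frac1\kappa)$ and a function $\chi:[-1,1]\to[0,1]$ with Lipschitz constant $O(\log\frac1\kappa)$ such that $|\chi-p|\le\kappa$, $\chi(x)=1$ for $|x|\le a$, and $\chi(x)=0$ for $|x|\ge b$.
\end{lem}

\begin{proof}
Let $p(x)=\Pr[\mathrm{Bin}(k,x^2)\le k(a^2+b^2)/2]$. Then $|p'|\le2k$. By Hoeffding's inequality, some $k=O(\log\frac1\kappa)$ gives $p\ge1-\kappa$ for $|x|\le a$ and $p\le\kappa$ for $|x|\ge b$. Let $\chi$ be $(p-\kappa)/(1-2\kappa)$ clipped to $[0,1]$.
\end{proof}

\begin{lem}[Theorem 1.1 of \cite{Fri}, for degree $4$]\label{lem:friedman}
The $4$-regular multigraph generated by two independent uniform permutations of $n$ points has second largest adjacency eigenvalue at most $3.5$ with probability $1-O(1/n)$.
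\end{lem}

\subsection{Perturbations of functions of matrices}

Write $F^{[1]}(x,y)=(F(x)-F(y))/(x-y)$, with $F^{[1]}(x,x)=F'(x)$. In an eigenbasis of a Hermitian matrix $H$ with eigenvalues $\lambda_m$, the derivative of $F(H+uW)$ at $u=0$ has entries $F^{[1]}(\lambda_m,\lambda_{m'})W_{mm'}$. The next lemma is the operator Bernstein inequality, see \cite{AP}.

\begin{lem}\label{lem:bernstein}
Let $F$ be a real trigonometric polynomial of degree at most $\ell$, and let $H,W$ be Hermitian. For real $u$ and $k\geq1$,
\[
\Big\|\frac{d^k}{du^k}F(H+uW)\Big\|\le\|F\|_\infty(\ell\|W\|)^k,\qquad \|F(H+W)-F(H)\|_{\rm tr}\le\ell\|F\|_\infty\|W\|_{\rm tr}.
\]
\end{lem}

\begin{proof}
For unit vectors $a,b$, the function $a^*F(H+uW)b$ of $u$ is entire of exponential type at most $\ell\|W\|$, and is bounded by $\|F\|_\infty$ on $\R$. Bernstein's inequality gives the first claim. The map sending $W$ to the first derivative is self-adjoint for the trace pairing. So it obeys the same bound in trace norm, and integrating gives the second claim.
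\end{proof}

We also need one step of the Schrieffer--Wolff transformation, see \cite{BDL}.

\begin{lem}\label{lem:sw}
Let $H,W$ be real symmetric with norms at most $1$. Suppose that the spectrum of $H$ has a gap of length $g$, and let $\Pi$ be the spectral projector below the gap. Let $F$ be as in Lemma \ref{lem:bernstein}, with $\ell\geq1$. If $a=\Pi a$ is real and $\|a\|\le1$, then
\[
\big|a^TF(H+W)a-a^TF(H+\Pi W\Pi)a\big|\le C_g\,\ell\,\|F\|_\infty\|W\|^2,
\]
where $C_g$ depends only on $g$.
\end{lem}

\begin{proof}
Split $W=W_{\rm d}+W_{\rm o}$ into its diagonal and off-diagonal blocks with respect to $\Pi$. Label the lower block by $0$ and the upper block by $1$. Let $S$ be the antisymmetric off-diagonal matrix with $S_{10}=-\int_0^\infty e^{-uH_{11}}W_{10}e^{uH_{00}}du$. Then $\|S\|\le\|W\|/g$ and $HS-SH=-W_{\rm o}$, so
\[
e^{-S}(H+W)e^S=H+W_{\rm d}+O(\|W\|^2).
\]
By Lemma \ref{lem:bernstein}, $a^TF(H+W)a$ equals $(e^{-S}a)^TF(H+W_{\rm d})(e^{-S}a)$ up to the stated error. Now $e^{-S}a=a-Sa+O(\|W\|^2)$. The terms linear in $Sa$ vanish, because $\Pi Sa=0$ and $F(H+W_{\rm d})$ is block diagonal. Finally, $a^TF(H+W_{\rm d})a=a^TF(H+\Pi W\Pi)a$.
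\end{proof}

\section{Layered graphs with diagonal noise}\label{sec:graph}

\subsection{The construction}

Set $\gamma=1/200$ and $\beta=\gamma/100$, and assume that $\sigma_0\le\beta/100$. Fix positive integers $r,\ell,n_0$ with $4r\le\ell\le r^2$. The graph has layers $x=0,\ldots,\ell-1$ of sizes
\[
n_x=\begin{cases}
n_03^x, & 0\le x\le2r,\\
n_03^{4r+1-x}, & 2r+1\le x\le3r+1,\\
n_03^r, & x\ge3r+2.
\end{cases}
\]
We call layers $2r$ and $2r+1$ the \emph{weld}, and the layers $x\ge3r+2$ the \emph{tail}.

Layers $x$ and $x+1$ are joined by a biregular multigraph, obtained by matching half-edges uniformly at random. We call these edges \emph{vertical}. Their degrees and weights are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $x<2r$ & $x=2r$ & $2r<x\le3r$ & $x>3r$\\ \hline
Degrees in layers $(x,x+1)$ & $(3,1)$ & $(3,3)$ & $(1,3)$ & $(1,1)$\\ \hline
Weight of an edge & $\beta/\sqrt3$ & $\beta/\sqrt3$ & $\beta/\sqrt3$ & $\beta$\\ \hline
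\end{tabular}
\end{center}
Let $X$ be their weighted adjacency matrix. Its row sums give $\|X\|\le3\beta$. Inside each layer we place an independent random $4$-regular multigraph as in Lemma \ref{lem:friedman}, and call its edges \emph{horizontal}. Let $\Delta$ be $1/100$ times the Laplacian of the horizontal edges. Define
\[
H_0=\Delta+X,\qquad H=H_0+V.
\]
Then $\|H_0\|,\|H\|\le0.09$.

Let $U$ be the isometry whose columns are $u_0,\ldots,u_{\ell-1}$. We have $\Delta U=0$ and $XU=UJ$, where $J$ is tridiagonal with zero diagonal. Its off-diagonal entries equal $\beta$, except that $J(2r,2r+1)=\sqrt3\beta$.

Since $\ell\le r^2$, for every fixed $c>0$ we have
\begin{equation}\label{eq:sum}
\sum_xn_x^{-c}=O(n_0^{-c}).
\end{equation}
Let $\cE$ be the event that the bound of Lemma \ref{lem:friedman} holds in every layer. By \eqref{eq:sum}, $\Pr[\cE]\ge0.9$ for large $n_0$. On $\cE$ we have $\Delta\ge\gamma(I-UU^T)$. As $\|X+V\|\le4\beta$, the matrix $H$ then has exactly $\ell$ eigenvalues in $[-4\beta,4\beta]$, and all others exceed $\gamma/2$. Let $\Pi$ be the spectral projector of those $\ell$ eigenvalues, and put
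\[
M_0=U^T\Pi U=I+K_0,\qquad M_1=U^TH\Pi U=J+K_1.
\]
If $V=0$ then $\Pi=UU^T$ and $K_0=K_1=0$. Write $\Pi$ and $H\Pi$ as resolvent integrals over the circle $|z|=\gamma/4$. The resolvent identity then gives
\begin{equation}\label{eq:small}
\|K_0\|,\ \|K_1\|\le C\sigma_0.
\end{equation}
We take $\sigma_0$ small enough that $\|K_0\|\le1/2$. Then $\Pi U$ maps $\R^\ell$ bijectively onto the range of $\Pi$.

\subsection{Concentration of the effective matrices}

We extend $K_0$ and $K_1$ by zero to $\mathbb Z^2$.

\begin{lem}\label{lem:good}
If $n_0$ exceeds an absolute constant, there is an event $\cG\subseteq\cE$ of probability at least $1/2$ such that the following hold for $k\in\{0,1\}$.
\begin{itemize}
\item[(i)] On $\cG$, $|K_k(x,y)|\le C\sqrt{\sigma_0}\,e^{-c|x-y|}$.
\item[(ii)] On $\cG$, $\sum_{x,y}|K_k(x+1,y+1)-K_k(x,y)|\le C(\sigma_0^{1/4}+n_0^{-c})$.
\item[(iii)] If $M_k$ and $M_k^\star$ come from any two outcomes in $\cG$, then $\|M_k-M_k^\star\|_{\rm tr}\le Cn_0^{-c}$.
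\end{itemize}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:cutoff} with $a=4\beta$ and $b=\gamma/2$. For each $R\ge0$ it gives a polynomial $p_R$ of degree at most $R$, bounded by $1$ on $[-1,1]$, such that
\begin{equation}\label{eq:local}
\|H^k\Pi-p_R(H)\|\le Ce^{-cR}\quad\text{on }\cE.
\end{equation}
Since $u_x^Tp_R(H)u_y=0$ for $|x-y|>R$, we obtain $|K_k(x,y)|\le Ce^{-c|x-y|}$. Taking the geometric mean with \eqref{eq:small} proves (i) on all of $\cE$.

Now let $R\ge1$ and $|x-y|\le R$. For a vertex $v$ in layer $x$, define
\[
\xi_v=\sqrt{n_x/n_y}\sum_{w\text{ in layer }y}p_R(H)_{vw}.
\]
Then $u_x^Tp_R(H)u_y$ is the average of $\xi_v$ over layer $x$. The variable $\xi_v$ depends only on the radius-$R$ neighbourhood of $v$ and the noise there, and $|\xi_v|\le C^R$. If this neighbourhood is a tree, then its shape, edge weights and layer numbers are determined by $x$. Let $m_R(x,y)$ be the mean of $\xi_v$ over the noise on that tree.

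Pick $v,v'$ independently and uniformly in layer $x$, and expose their neighbourhoods one edge at a time. At most $C^R$ edges are exposed, all in layers of size at least $3^{-R-1}n_x$. So the neighbourhoods are disjoint trees except with probability $C^R/n_x$. In that case $\xi_v$ and $\xi_{v'}$ are conditionally independent with mean $m_R(x,y)$. Hence
\begin{equation}\label{eq:var}
\E\big|u_x^Tp_R(H)u_y-m_R(x,y)\big|^2=\E\big[(\xi_v-m_R(x,y))(\xi_{v'}-m_R(x,y))\big]\le C^R/n_x.
\end{equation}
Choose $R_x=\lfloor c\log n_x\rfloor$ so that the right-hand side is at most $n_x^{-1/2}$ for $R\le R_x$.

Define a deterministic matrix by $\bar M_k(x,y)=m_{R_x}(x,y)$ for $|x-y|\le R_x$, and $\bar M_k(x,y)=0$ otherwise. Use \eqref{eq:local} and \eqref{eq:var} for $|x-y|\le R_x$, and (i) for the other entries. This gives
\begin{equation}\label{eq:conc}
\E\Big[1_\cE\sum_{x,y}|M_k(x,y)-\bar M_k(x,y)|\Big]\le C\sum_xn_x^{-c}\le Cn_0^{-c}.
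\end{equation}

Let $D(x)$ be the distance from $x$ to $\{0,2r,3r,\ell\}$. Suppose that $x$ is a layer with $D(x)\ge6$, and take $R=\min(R_x,D(x)-5)$. The tree rooted in layer $x+1$ is then a translate of the tree rooted in layer $x$, and $n_{x+1}/n_{y+1}=n_x/n_y$ for $|x-y|\le R$. So $m_R(x+1,y+1)=m_R(x,y)$. Also $J(x+1,y+1)=J(x,y)$. The same three estimates give
\[
\E\Big[1_\cE\sum_y|K_k(x+1,y+1)-K_k(x,y)|\Big]\le C\big(e^{-cD(x)}+n_x^{-c}\big).
\]
By (i), the left-hand side is also at most $C\sqrt{\sigma_0}$, for every $x$. Summing the smaller of the two bounds over $-1\le x<\ell$ gives $C(\sigma_0^{1/4}+n_0^{-c})$.

Finally apply Markov's inequality to this sum and to \eqref{eq:conc}, for $k=0,1$, with failure probability $0.1$ each. Let $\cG$ be the part of $\cE$ on which none of the four failures occurs. Then (ii) holds. So does (iii), because the trace norm is at most the sum of the absolute values of the entries.
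\end{proof}

\subsection{Flatness of approximate eigenvectors}

\begin{lem}\label{lem:flat}
Suppose that $\sigma_0$ and $1/n_0$ are below a suitable absolute constant. On $\cG$, every $\psi\in\R^\ell$ and every real $E$ with $|E|\le1.8\beta$ satisfy
\[
\|\psi\|_\infty\le C\Big(\frac{\|\psi\|_2}{\sqrt\ell}+\|(M_1-EM_0)\psi\|_1\Big).
\]
\end{lem}

\begin{proof}
Normalise $\|\psi\|_\infty=1$ and extend $\psi$ by zero. Put $K=K_1-EK_0$ and $\varphi=(M_1-EM_0)\psi=(J-E+K)\psi$. We may assume that $\|\varphi\|_1\le1$. Let $\zeta=\sigma_0^{1/4}+n_0^{-c}$. We claim that for $0\le a\le b<\ell$,
\begin{equation}\label{eq:virial}
\Big|\sum_{x=a}^b(\psi_{x+1}-\psi_{x-1})(K\psi)_x\Big|\le C\zeta.
\end{equation}
Since $K$ is symmetric, a change of indices turns this sum into
\[
\sum_{x\in[a,b]}\ \sum_yK(x,y)\psi_{x+1}\psi_y-\sum_x\ \sum_{y\in[a-1,b-1]}K(x+1,y+1)\psi_{x+1}\psi_y.
\]
By Lemma \ref{lem:good}(ii), replacing $K(x+1,y+1)$ by $K(x,y)$ costs at most $C\zeta$. The pairs $(x,y)$ that occur in both sums then cancel. For each $m$, at most $2(|m|+1)$ pairs with $y-x=m$ remain. By Lemma \ref{lem:good}(i), they contribute at most $C\zeta$. This proves \eqref{eq:virial}.

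Define the amplitude and the energy
\[
w_x=\psi_x^2+\psi_{x+1}^2,\qquad e_x=\beta w_x-E\psi_x\psi_{x+1}.
\]
They satisfy $0.1\beta w_x\le e_x\le1.9\beta w_x$. For every layer $x$ outside the weld,
\[
(\psi_{x+1}-\psi_{x-1})\big((J-E)\psi\big)_x=e_x-e_{x-1}.
\]
Sum this identity over an interval and apply \eqref{eq:virial}. It follows that $e_x$ varies by at most $C(\zeta+\|\varphi\|_1)$ over $0\le x\le2r-1$, and likewise over $2r+1\le x<\ell$.

Rows $2r$ and $2r+1$ of the equation $(J-E)\psi=\varphi-K\psi$ relate the three pairs $(\psi_x,\psi_{x+1})$ with $x\in\{2r-1,2r,2r+1\}$. Each pair is a bounded linear function of any other, up to an error $C(\zeta+\|\varphi\|_1)$. Therefore
\[
w_x\le Cw_y+C(\zeta+\|\varphi\|_1)\qquad\text{for all }0\le x,y<\ell.
\]
Choose $x$ with $w_x\ge1$ and average over $y$. We get $1\le C\|\psi\|_2^2/\ell+C\zeta+C\|\varphi\|_1$. Once $C\zeta\le1/2$, one of the other two terms is at least $1/4$, which proves the lemma.
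\end{proof}

This fixes $\sigma_0$ for the rest of the paper.

\begin{proof}[Proof of Theorem \ref{thm:spread}]
We show that the conclusions hold on $\cG$. The eigenvalues were counted above. Since $\|Hu_0\|\le\beta+\sigma_0\le1.01\beta$, Chebyshev's inequality gives $\mu([-1.5\beta,1.5\beta])\ge1/2$.

Let $I$ be as in the theorem and let $E\in I$. The vector $w=1_I(H)u_0$ lies in the range of $\Pi$, so $w=\Pi U\psi$ with $\|\psi\|_2\le2\|w\|$. Then $(M_1-EM_0)\psi=U^T(H-E)w$ has Euclidean norm at most $\|w\|/\ell$, and so $1$-norm at most $\|w\|/\sqrt\ell$. Lemma \ref{lem:flat} gives $\|\psi\|_\infty\le C\|w\|/\sqrt\ell$. The rows of $M_0$ have bounded $1$-norm by Lemma \ref{lem:good}(i). Hence
\[
\|w\|^2=u_0^Tw=(M_0\psi)_0\le C\|w\|/\sqrt\ell,
\]
and $\mu(I)=\|w\|^2\le C/\ell$.
\end{proof}

\section{Lower bounds analysis}\label{sec:lower}

\subsection{Selecting a band of frequencies}

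Let $f,\eps,d,d',\rho$ be as in Theorem \ref{thm:lower}. Let $\kappa\in(0,\frac14)$ satisfy $\log(1/\kappa)\le d$; its value is chosen in Section \ref{sec:proof}. Take $p_1,\chi_1$ from Lemma \ref{lem:cutoff} with $a=0.5$ and $b=0.6$. Let $\tilde f$ be $\chi_1f$, extended by zero to $[-\pi,\pi]$ and then periodically.

\begin{lem}\label{lem:band}
There is an integer $\ell\ge d/5$ and a real trigonometric polynomial $F$, with frequencies in $\ell/8\le|k|\le\ell$, such that $c\rho^2\le\|F\|_2\le1$. Moreover, $F$ is the convolution of $\tilde f$ with a signed measure of total variation at most $6$. In particular, $\|F\|_\infty\le6$.
\end{lem}

\begin{proof}
Let $c_k$ be the Fourier coefficients of $\tilde f$. On $[-\frac12,\frac12]$, the sum $\sum_{|k|\le d/10}c_ke^{\ii kx}$ differs from its Taylor polynomial of degree $d-1$ by at most $d(e/20)^d\le\eps/10$. By the definition of $d$, this polynomial is more than $2\eps$ away from $f=\tilde f$ in $L^2[-\frac12,\frac12]$. So
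\[
2\pi\sum_{|k|>d/10}|c_k|^2\ge(1.9\eps)^2.
\]
Next let $p$ have degree $d'$ and lie within $\eps$ of $f$ in $L^2[-1,1]$. Expansion in Legendre polynomials gives $\int_{-1}^1(1-x^2)|p'|^2\le d'(d'+1)\int_{-1}^1|p|^2$. Also $\chi_1$ is $O(d')$-Lipschitz, because $\log(1/\kappa)\le d\le d'$. So the derivative of $\chi_1p$ has $L^2$ norm $O(d')$. The part of $\chi_1p$ with frequencies above $D=Cd'/\eps$ therefore has $L^2$ norm at most $\eps/10$. As $\chi_1p$ is within $\eps$ of $\tilde f$,
\[
2\pi\sum_{|k|>D}|c_k|^2\le(1.1\eps)^2.
\]
It follows that $\sum_{d/10<|k|\le D}|c_k|^2\ge\eps^2/3$.

Cover $(d/10,D]$ by intervals $(T,2T]$, where $T\ge d/20$ is a power of $2$. We need $O(\log(2d'/(d\eps)))=O(1/\rho)$ of them. For one of them, $\sum_{T<|k|\le2T}|c_k|^2\ge c\eps^2\rho\ge c\rho^4$.

The de la Vall\'ee Poussin kernel of order $m$ has total variation at most $3$. Its Fourier multiplier is $1$ for $|k|\le m$, is $0$ for $|k|\ge2m$, and is linear in between. Let $F$ be the convolution of $\tilde f$ with the difference of the kernels of orders $2T$ and $T/2$, and put $\ell=4T$.
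\end{proof}

\subsection{Encoding the function in the tail}

Take $p_2,\chi_2$ from Lemma \ref{lem:cutoff} with $a=1.5\beta$, $b=1.8\beta$ and the same $\kappa$. From now on, $a$ denotes the vector $\chi_2(H)u_0$ and $\mu_a$ denotes its spectral measure. On $\cG$, the proof of Theorem \ref{thm:spread} gives
\begin{equation}\label{eq:a}
\Pi a=a,\qquad \tfrac12\le\|a\|^2\le1,\qquad \mu_a(I)\le C/\ell\ \text{ for every interval $I$ of length }1/\ell.
\end{equation}

\begin{prop}\label{prop:signal}
Let $F$ be a real trigonometric polynomial with frequencies in $\ell/8\le|k|\le\ell$, with $\|F\|_\infty\le6$ and $\|F\|_2=\alpha\in(0,1]$. Let $r=\lfloor c_0\ell\rfloor$ for a small absolute constant $c_0$, and assume that $\ell\ge C$ and $n_0\ge(2/\alpha)^C$.

For each $\theta\in[0,2\pi)$ there is a random real symmetric matrix $W_\theta$, independent of $H$. It is $2$-sparse, is supported on the tail, and has norm at most $0.01$. For every outcome in $\cG$, and for $\theta$ uniform,
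\[
\E_{\theta,W_\theta}\Big[a^T\big(F(\theta+H+W_\theta)-F(\theta+H-W_\theta)\big)a\Big]\ge c\alpha^4.
\]
\end{prop}

\begin{proof}
Fix an outcome in $\cG$.

\emph{Step 1: the ideal perturbation.} Put $\Phi=\Pi U$. The map $\Phi M_0^{-1/2}$ is an isometry onto the range of $\Pi$. It identifies $H$ on that range with $\hat H=M_0^{-1/2}M_1M_0^{-1/2}$. Define
\[
g_\theta(\lambda)=F'(\theta+\lambda)/\ell,\qquad Y_\theta=M_0^{-1/2}g_\theta(\hat H)M_0^{-1/2}.
\]
Then $\Phi Y_\theta\Phi^T=g_\theta(H)\Pi$. Bernstein's inequality gives $|g_\theta|\le6$, so $\|Y_\theta\|\le12$. By Parseval's identity, $\alpha^2/64\le\E_\theta\,g_\theta(\lambda)^2\le\alpha^2$ for every $\lambda$.

For a real symmetric $\ell\times\ell$ matrix $Y$, let $\mathcal L_\theta(Y)$ be the derivative of $a^TF(\theta+H+u\Phi Y\Phi^T)a$ at $u=0$. In an eigenbasis of $H$,
\[
\mathcal L_\theta(Y)=\sum_{m,m'}F^{[1]}(\theta+\lambda_m,\theta+\lambda_{m'})\,a_ma_{m'}\,(\Phi Y\Phi^T)_{mm'}.
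\]
In particular,
\begin{equation}\label{eq:main}
\E_\theta\,\mathcal L_\theta(Y_\theta)=\ell\int\E_\theta\,g_\theta(\lambda)^2\,d\mu_a(\lambda)\ge\ell\alpha^2/128.
\end{equation}
By Cauchy--Schwarz, $|\mathcal L_\theta(Y)|\le z_\theta\|Y\|_{\rm F}$, where $z_\theta^2=\iint F^{[1]}(\theta+\lambda,\theta+\lambda')^2\,d\mu_a(\lambda)\,d\mu_a(\lambda')$. The last bound in \eqref{eq:a} gives
\begin{equation}\label{eq:z}
\E_\theta\,z_\theta^2\le\alpha^2\iint\min\Big(\ell^2,\frac4{(\lambda-\lambda')^2}\Big)\,d\mu_a(\lambda)\,d\mu_a(\lambda')\le C\ell\alpha^2.
\end{equation}

\emph{Step 2: removing the dependence on the noise and on the first layers.} Choose one reference outcome in $\cG$, once and for all, and mark its matrices with a star. Lemma \ref{lem:good}(iii) and the power series of $(I+K_0)^{-1/2}$ give
\[
\|M_0^{-1/2}-(M_0^\star)^{-1/2}\|_{\rm tr}+\|\hat H-\hat H^\star\|_{\rm tr}\le Cn_0^{-c}.
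\]
By the trace norm bound in Lemma \ref{lem:bernstein},
\[
\|Y_\theta-Y_\theta^\star\|_{\rm F}^2\le24\,\|Y_\theta-Y_\theta^\star\|_{\rm tr}\le C\ell n_0^{-c}.
\]
Let $Z_\theta$ be $Y_\theta^\star$ with rows and columns $0,\ldots,3r+1$ set to zero. Every column of $Y^\star_\theta$ has squared norm at most $4\alpha^2$ on average over $\theta$. So $\E_\theta\|Y_\theta^\star-Z_\theta\|_{\rm F}^2\le Cr\alpha^2$. Combining these bounds with \eqref{eq:main} and \eqref{eq:z},
\begin{equation}\label{eq:Z}
\E_\theta\,\mathcal L_\theta(Z_\theta)\ge\frac{\ell\alpha^2}{128}-C\sqrt\ell\,\alpha\Big(\sqrt r\,\alpha+\sqrt{\ell n_0^{-c}}\Big)\ge\frac{\ell\alpha^2}{256},
\end{equation}
by the choice of $c_0$ and $n_0$. Note that $4r\le\ell\le r^2$ holds for small $c_0$ and large $\ell$.

\emph{Step 3: making the perturbation sparse.} Let $n=n_03^r$ be the size of a tail layer and put $\Lambda=12\sqrt\ell$. Each row and column of $Z_\theta$ has $1$-norm at most $\Lambda$. So we can choose a matrix $Q$ on the tail, with at most one nonzero entry in each row and column, as follows. Its block for layers $(x,y)$ has $\lfloor n|Z_\theta(x,y)|/\Lambda\rfloor$ nonzero entries, each equal to the sign of $Z_\theta(x,y)$. The entries of $\Lambda U^TQU-Z_\theta$ are then at most $\Lambda/n$ in absolute value.

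Let $P_1,P_2$ be independent uniformly random permutation matrices of the tail that preserve each layer. For a parameter $\delta>0$, define
\[
W_\theta=\frac{\delta\Lambda}{2\ell}\big(P_1QP_2^T+P_2Q^TP_1^T\big).
\]
This matrix is $2$-sparse, is independent of $H$, and satisfies $\|W_\theta\|\le12\delta/\sqrt\ell$.

Let $v,w$ be vectors on the tail of norm at most $1$. The vector $P_1^Tv$ has mean $UU^Tv$. Its covariance matrix has norm at most $1/(n-1)$ and trace at most $1$. The same is true of $P_2^Tw$. By independence, $v^TP_1QP_2^Tw$ has mean $v^TUU^TQUU^Tw$ and variance at most $3/(n-1)$. Apply this to the $\ell^2$ pairs from an orthonormal basis of the range of $\Pi$, restricted to the tail. We obtain
\begin{equation}\label{eq:sparse}
\E_{W_\theta}\Big\|\Pi W_\theta\Pi-\frac\delta\ell\,\Phi Z_\theta\Phi^T\Big\|\le C\delta\sqrt{\ell/n}.
\end{equation}

\emph{Step 4: the remainder.} By Lemma \ref{lem:sw}, replacing $W_\theta$ by $\Pi W_\theta\Pi$ changes $a^TF(\theta+H\pm W_\theta)a$ by at most $C\ell\|W_\theta\|^2\le C\delta^2$. By \eqref{eq:sparse} and Lemma \ref{lem:bernstein}, replacing it further by $(\delta/\ell)\Phi Z_\theta\Phi^T$ costs at most $C\delta\sqrt{\ell^3/n}$ in expectation. Taylor's formula and Lemma \ref{lem:bernstein} with $k=2$ then give
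\[
\E_{W_\theta}\,a^TF(\theta+H\pm W_\theta)a=a^TF(\theta+H)a\pm\frac\delta\ell\,\mathcal L_\theta(Z_\theta)+O\big(\delta^2+\delta\sqrt{\ell^3/n}\big).
\]
Here $\ell^3/n\le r^63^{-r}/n_0\le C/n_0$. By \eqref{eq:Z}, the quantity in the proposition is at least $\delta\alpha^2/128-C\delta^2-C\delta/\sqrt{n_0}$. Taking $\delta$ to be a small constant times $\alpha^2$ completes the proof.
\end{proof}

\subsection{Hiding the tail}

Fix a real number $\omega$ and two vertices $i,j$ in layers at most $r$. Let $W$ be supported on the tail and independent of $H$, and put $B_\pm=\omega+H_0\pm W$. Let $m$ be the number of vertices. Give the vertices distinct uniformly random labels in $\{1,\ldots,N\}$, where $N$ is as large as we please. The remaining labels are isolated: they have zero rows in $B_\pm$ and their own noise. The position oracle lists each row in increasing order of labels. We compare the runs of an algorithm on $B_+$ and $B_-$ with the same graph, noise, $W$ and labels.

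\begin{lem}\label{lem:hide}
The expected total variation distance between the two output distributions is at most
\begin{itemize}
\item[(i)] $Cq^22^{-r}+o(1)$ for a classical algorithm with $q$ queries;
\item[(ii)] $o(1)$ for a quantum algorithm with $q\le r$ queries.
\end{itemize}
The $o(1)$ terms tend to zero as $N\to\infty$, uniformly over algorithms with $q$ queries.
\end{lem}

\begin{proof}
(i) We adapt the argument of \cite{CCDFGS}. We may assume that $q^2\le2^r$. Give the algorithm the labels and layer numbers of all vertices in layers at most $r$, with the edges among them. Let a query to a label return its noise, and the type and other endpoint of each incident edge. The two runs agree as long as no vertex beyond layer $3r$ is queried.

We sample the edges when they are first exposed. The probability of ever querying an unseen label that belongs to the graph is $O(qm/N)$. At most $8q$ edges are exposed, and every layer beyond $r$ has at least $3^r$ vertices. So the probability that a newly exposed edge leads to an already seen vertex beyond layer $r$ is $O(q^23^{-r})$. Up to these probabilities, the run can be coupled with an ideal run in which unseen labels are isolated and every new endpoint beyond layer $r$ is a fresh vertex.

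In the ideal run, the seen vertices beyond layer $r$ form a forest, in which the parent of a vertex is the vertex from which it was found. Call a vertex \emph{deep} if it has a proper ancestor in layer $2r$. Tell the algorithm the layer of every vertex that is not deep. Stop the run when a deep vertex in layer $r+1$ or $3r$ is found. It suffices to bound the probability of stopping.

All vertices in layers $r+1,\ldots,3r$ have four horizontal and four vertical edges. So, before the stop, the answers do not depend on the layers of the deep vertices. We can therefore let the algorithm build its trees of deep vertices first, and assign the layers afterwards. At each vertex, the available directions are assigned to the vertical children uniformly at random.

Follow a path down one of these trees from its root in layer $2r$, and let $h$ be the number of layers to the weld. Horizontal steps leave $h$ unchanged. When $1\le h<r-1$, one vertical edge increases $h$ and the other three decrease it. At least three of them are available, so a vertical step increases $h$ with conditional probability at most $1/3$. Thus $2^h$ is a supermartingale during each excursion from the weld, and the excursion reaches $h=r-1$ with probability at most $2^{2-r}$. There are $O(q)$ paths, each with at most $q$ excursions. This proves (i).

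(ii) We use the hybrid argument of \cite{BBBV}. Each oracle is controlled by a row label, and its action depends only on that row and its noise. Draw a default noise value for every label, to be used if the label is isolated. For $k=0,\ldots,q-1$, answer the $k$-th query as if every label outside layers $0,\ldots,r+k$ were isolated. This modified run does not depend on the sign.

Its state before the $k$-th query depends only on the labels of layers $0,\ldots,r+k$. Given these, the other labels of the graph are uniformly random. So the expected squared amplitude on labels where the modified and true oracles differ is $O(m/N)$. The true and modified final states are therefore at expected distance $O(q\sqrt{m/N})$, for either sign.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\kappa$ be a small constant times $\rho^8$. Take $F$ and $\ell$ from Lemma \ref{lem:band}, and put $r=\lfloor c_0\ell\rfloor$ and $n_0=\lceil\rho^{-C}\rceil$. If $C_2$ is large, then $\log(1/\kappa)\le d$, Proposition \ref{prop:signal} applies, and $r\ge cd$.

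Recall that $\Pr[\cG]\ge1/2$ and that $F$ is a signed average of translates of $\tilde f$ with total weight at most $6$. So there are a fixed $\theta$ and a fixed $\omega\in[-\pi,\pi]$ such that the matrices $A_\pm=\omega+H\pm W_\theta$ satisfy
\begin{equation}\label{eq:gap}
\E\,\big|a^T\big(\tilde f(A_+)-\tilde f(A_-)\big)a\big|\ge c\rho^8.
\end{equation}
The constant here does not depend on $\kappa$. We have $\|H\pm W_\theta\|\le0.1$, and $\tilde f(x)=0$ for $0.6\le|x|\le2\pi-0.6$. So \eqref{eq:gap} forces $|\omega|\le0.7$. Hence $A_\pm$ and $B_\pm=A_\pm-V$ have norm at most $0.8$. The matrices $B_\pm$ are independent of $V$. They are $9$-sparse: a row has a diagonal entry, at most four horizontal entries, and at most four entries from $X$ and $W_\theta$ together.

In \eqref{eq:gap}, replace $a$ by $b=p_2(H)u_0$ and $\tilde f$ by $p_1f$. This changes the left-hand side by $O(\kappa)$, which is less than half of the right-hand side. The polynomials $p_1,p_2$ have total degree $k=O(\log(1/\rho))$, and $k\le r$ if $C_2$ is large. So $b$ and $b'=p_1(A_\pm)b$ are supported in layers $0,\ldots,k$, and $b'$ does not depend on the sign. Both have norm at most $1$, and
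\[
\E\,\big|b'^T\big(f(A_+)-f(A_-)\big)b\big|\ge c\rho^8.
\]
These layers contain at most $2n_03^k\le\rho^{-C}$ vertices. So, for a suitable absolute constant $C_1$, two fixed vertices $i,j$ among them satisfy
\[
\E\,\big|\bra{i}f(A_+)\ket{j}-\bra{i}f(A_-)\ket{j}\big|\ge8\rho^{C_1}=8\tau.
\]

Consider an algorithm with mean error $\tau$. We may assume that its output lies in $[-1,1]$. Its guarantee holds for every $B$, so it holds on average over the randomly labelled $B_\pm$. Let $\Gamma$ be the expected total variation distance in Lemma \ref{lem:hide}. The triangle inequality gives $8\tau\le2\tau+2\Gamma$, so $\Gamma\ge3\tau$.

Let $N\to\infty$. A quantum algorithm must make more than $r$ queries. A classical algorithm must have $q^2\ge c\tau2^r$, which gives $q\ge2^{r/4}$ if $C_2$ is large. Since $r\ge cd$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sin}]
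Let $f$ be either function. Its zeros in $[-\frac12,\frac12]$ bound $2m=\Theta(t)$ consecutive intervals of alternating sign, and $\int f^2=\Theta(1/t)$ on each. Group them into $m$ adjacent pairs. A real polynomial of degree at most $m/2$ does not change sign on at least $m/2$ of the pairs. On one interval of each such pair, its distance from $f$ is at least $|f|$. So $d=\Omega(t)$ for a small constant $\eps$. Both functions are uniformly approximated with degree $O(t)$, so $d'=O(t)$ and $\rho=\Omega(1)$. Theorem \ref{thm:lower} gives the lower bounds.

Evaluating the uniform approximation exactly takes $2^{O(t)}$ classical queries. For $\sin(tx)$, sparse Hamiltonian simulation \cite{LC} and the Hadamard test take $O(t)$ quantum queries.
\end{proof}

\section{Classical algorithms}\label{sec:alg}

\subsection{Bounded noise}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The spectral averaging formula \cite{SW} states that, for Hermitian $A'$ and measurable $g\ge0$,
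\[
\int_\R\bra{j}g\big(A'+v\ket{j}\bra{j}\big)\ket{j}\,dv=\int_\R g(x)\,dx.
\]
Let $p$ attain the degree $d'$. Take $g=|f-p|^2$ on $[-1,1]$ and $g=0$ elsewhere. Conditioning on all noise except $v_j$, we get $\E\|(f-p)(A)\ket{j}\|^2\le M\eps^2$. So $\bra{i}p(A)\ket{j}$ has mean error at most $\sqrt M\eps$. It is computed exactly by reading the rows within distance $d'$ of $j$.
\end{proof}

\subsection{Cauchy noise}

Fix $z=E+\ii\eta$ with $0<\eta\le1$, and let $G=(B+V-z)^{-1}$. As a function of $v_x$, the matrix $G$ is analytic and bounded by $1/\eta$ on the closed lower half-plane. For any such function, the average over the Cauchy distribution is the value at $v_x=-\ii\sigma$. So for any set $S$ of indices we have Lloyd's formula \cite{Llo}
\[
G_S:=\E\big[G\mid(v_x)_{x\in S}\big]=\big(B+V1_S-\ii\sigma1_{S^c}-z\big)^{-1},
\]
where $1_S$ is the coordinate projector. We always assume that $i\in S$, and write $m_S$ for row $i$ of $G_S$. Then $\|m_S\|\le1/\eta$. We prove that $m_S$ can be computed locally, that a flat $m_S$ determines the answer, and that querying a large coordinate makes progress.

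\begin{lem}\label{lem:compute}
The vector $m_S$ can be computed to Euclidean error $2\eta^{-2}e^{-\sigma R/4}$ from $(v_x)_{x\in S}$ and the rows of $B$ within distance $R$ of $S$.
\end{lem}

\begin{proof}
This is a Combes--Thomas estimate. We may discard the components of the graph of $B$ that do not meet $S$. Let $D$ be diagonal with entries $\exp(\frac\sigma4\max(0,\mathrm{dist}(x,S)-1))$. The matrix $B$ is block tridiagonal with respect to the distance from $S$. So $D^{-1}BD-B$ is supported on $S^c\times S^c$ and has norm at most $2(e^{\sigma/4}-1)\le\sigma$. The imaginary part of $D^{-1}G_S^{-1}D$ is therefore at most $-\eta$, and $\|m_SD\|\le1/\eta$.

Let $\Omega$ be the set of indices within distance $R$ of $S$. The part of $m_S$ outside $\Omega$ has norm at most $e^{-\sigma R/4}/\eta$. Let $\tilde m$ be row $i$ of the inverse of the principal submatrix of $G_S^{-1}$ on $\Omega$. That inverse also has norm at most $1/\eta$. Restricting the equation $m_SG_S^{-1}=\bra{i}$ to the columns in $\Omega$ shows that $\tilde m$ differs from $m_S$ on $\Omega$ by at most $e^{-\sigma R/4}/\eta^2$.
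\end{proof}

\begin{lem}\label{lem:variance}
Fix $S$ and $(v_x)_{x\in S}$. If $|m_S(x)|\le h$ for all $x\notin S$, then
\[
\E\,|G_{ij}-m_S(j)|^2\le h\,(4+|E|)^2/\eta^3,
\]
where the expectation is over the noise outside $S$.
\end{lem}

\begin{proof}
Put $T_x=(v_x+\ii\sigma)G_{xj}$. As a vector, $T=\ket{j}-(B-z-\ii\sigma)G\ket{j}$, so $\|T\|\le(4+|E|)/\eta$. This bound also holds for $v_x$ in the lower half-plane. Writing $\E_x$ for the average over $v_x$ alone, we conclude that $\E_xT_x=0$. The resolvent identity gives
\[
Z:=G_{ij}-m_S(j)=-\sum_{x\notin S}m_S(x)T_x,\qquad Z-\E_xZ=-(\E_xG)_{ix}\,T_x\quad(x\notin S).
\]
Since $\E_xZ$ does not depend on $v_x$,
\[
\big|\E[\bar ZT_x]\big|=\big|\E[\overline{(Z-\E_xZ)}\,T_x]\big|\le\eta^{-1}\E|T_x|^2.
\]
Therefore $\E|Z|^2=-\sum_{x\notin S}m_S(x)\E[\bar ZT_x]\le h\eta^{-1}\E\|T\|^2$.
\end{proof}

\begin{lem}\label{lem:progress}
Fix $S$ and $(v_y)_{y\in S}$. For $x\notin S$,
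\[
\E_x\|m_{S\cup\{x\}}\|^2\ge\|m_S\|^2+\tfrac12\sigma\eta\,|m_S(x)|^2.
\]
\end{lem}

\begin{proof}
Since $\E_xm_{S\cup\{x\}}=m_S$, the expected increase is at least the variance of coordinate $x$. By the Schur complement formula, this coordinate equals $w/(v_x+\zeta)$, where $w$ and $\zeta$ do not depend on $v_x$. Here $\zeta=B_{xx}-z-b^*G'b$, the vector $b$ is column $x$ of $B$ without its diagonal entry, and $G'$ is the inverse of $G_S^{-1}$ with row and column $x$ deleted. So $y=-\mathrm{Im}\,\zeta$ lies in $[\eta,\eta+1/\eta]$. Now
\[
\E_x\frac1{|v_x+\zeta|^2}=\frac1y\,\mathrm{Im}\,\E_x\frac1{v_x+\zeta}=\frac{1+\sigma/y}{|\zeta-\ii\sigma|^2}.
\]
As $m_S(x)=w/(\zeta-\ii\sigma)$, the variance is $|m_S(x)|^2\sigma/y$. Finally, $y\le2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
We first estimate $G_{ij}$. Fix a threshold $h\in(0,1)$, start with $S=\{i\}$, and query $v_i$. Then repeat the following round.
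\begin{itemize}
\item Use Lemma \ref{lem:compute}, with $R=O(\sigma^{-1}\log(2/(\eta h)))$, to compute $\tilde m$ within $h/4$ of $m_S$.
\item If some $x\notin S$ has $|\tilde m(x)|\ge h/2$, add one such $x$ to $S$ and query $v_x$. Otherwise output $\tilde m(j)$.
\end{itemize}
The algorithm never reads the noise outside $S$. Given its history, that noise is therefore still independent and Cauchy. Every added index has $|m_S(x)|\ge h/4$. By Lemma \ref{lem:progress} and the bound $\|m_S\|\le1/\eta$, the expected number of added indices is at most $32/(\sigma\eta^3h^2)$. We abort and output $0$ after $32/(\sigma\eta^4h^3)$ additions. This happens with probability at most $\eta h$, and so adds at most $h$ to the mean error.

When the algorithm stops normally, Lemma \ref{lem:variance} applies. So its mean error is at most
\begin{equation}\label{eq:err}
2h+(4+|E|)\sqrt{h/\eta^3}.
\end{equation}
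Each round makes $O(s^{R+1})$ new queries.

We now pass from resolvents to $f$. Convolution with the Cauchy density of scale $\eta$ changes $f$ by $O(\sqrt{L\eta})$ in the uniform norm. Restricting the convolution integral to $|E|\le M$ changes its value at $\lambda$ by $O(\eta/M)$ if $|\lambda|\le M/2$, and by at most $1$ otherwise. The spectral measure of $\ket{j}$ gives the set $|\lambda|>M/2$ mass at most $\min(1,4(1+|v_j|)^2/M^2)$, which has expectation $O(1/M)$. So with $\eta=c\tau^2/L$ and $M=C/\tau^2$, the integral
\[
\frac1{2\pi\ii}\int_{-M}^Mf(E)\Big(G_{ij}(E+\ii\eta)-\overline{G_{ji}(E+\ii\eta)}\Big)\,dE
\]
approximates $\bra{i}f(A)\ket{j}$ with mean error $\tau/3$.

The integrand is $O(L/\eta^2)$-Lipschitz. So a Riemann sum with $(L/\tau)^{O(1)}$ terms is within $\tau/3$ of the integral. By \eqref{eq:err}, some $h=(\tau/L)^{O(1)}$ lets us estimate every resolvent entry in this sum with mean error $\tau/(3M)$. The total mean error is then at most $\tau$. The number of queries is
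\[
\sigma^{-1}(L/\tau)^{O(1)}s^{O(\sigma^{-1}\log(L/\tau))}=(L/\tau)^{O(\sigma^{-1}\log s)}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:sigma}
The same averaging gives $\E\sin(tA)=e^{-\sigma t}\sin(tB)$ for $t\geq0$. Take $t=1/\sigma$, and run an algorithm with small constant mean error a constant number of times on noise that we generate ourselves. The average output, multiplied by $e$, estimates $\bra{i}\sin(tB)\ket{j}$. By \cite[Theorem 1.8]{MS}, such an algorithm needs $s^{\Omega(1/\sigma)}$ classical queries when $s\ge4$ and $\sigma$ is small.
\end{rem}

\section{Summary and future work}

We showed that the exponential separation of \cite{MS} holds under bounded diagonal noise of constant size, with the least-squares degree in place of the uniform degree and with a loss in accuracy. We also showed that it fails under Cauchy noise, for fixed sparsity and noise scale and with separate access to the noise. Several questions remain.

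Theorem \ref{thm:lower} and Proposition \ref{prop:upper} do not match exactly. The lower bound uses the degree on $[-\frac12,\frac12]$, and it loses a power of $\eps/\log(2d'/d)$ in the accuracy. The logarithm appears because we use a single band of frequencies. The constants, including $\sigma_0$, are very small and we did not optimise them. Our lower bound also concerns the mean error. It does not exclude an algorithm that may fail on a third of the noise realisations.

Theorem \ref{thm:cauchy} uses the diagonals of $B$ and $V$ separately. We do not know whether access to $B+V$ alone suffices for general $B$.

Finally, neither argument covers Gaussian noise of constant variance. Rare large values close the spectral gap used in Section \ref{sec:graph}, and Lloyd's formula is not available. It would be interesting to know which tails allow an exponential separation, and what happens when the nonzero off-diagonal entries are perturbed as well.

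\end{document}
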